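# Minimax Clustering for Directed Graphs via Likelihood Updates on Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge directions can reveal communities that edge densities do not. For the two-community directed stochastic block model on $N$ vertices, Zhang, Dong and Cucuringu bounded the misclustering rate of a Hermitian spectral method. Their bound is never below $42\log N/D$, where $D$ is the Chernoff information of one vertex. We determine the best possible rate. When $D\to\infty$, a spectral step followed by one likelihood update has error $e^{-(1-o(1))D}$ with high probability, for all community sizes and with no logarithmic degree condition. This exponent is optimal for communities of linear size. When $D$ stays bounded, we compute the exact limit of the minimax error and approach it in linear time. For equal communities with informative directions, the formula holds from bounded degree up to dense graphs. For unequal communities, it holds once the average degree exceeds a constant.

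## 1 Introduction

In citation, migration and neuronal networks, the direction of an edge often says as much about its endpoints as its presence does. The directed stochastic block model (DSBM) of [2] isolates this effect. Edges appear with probability $p$ inside communities and $q$ across them. A crossing edge points from the source community to the sink community, except with probability $\eta$.

Zhang, Dong and Cucuringu [1] wrote the maximum likelihood problem for this model as a Hermitian quadratic program. Their main error guarantee [1, Theorem 2] concerns its spectral relaxation. It requires degree $\Omega(\log N)$ and has no accompanying lower bound. We show in Proposition 1 that it is vacuous until the one-vertex Chernoff information $D$ reaches $42\log N$, and that it decays no faster than $1/D$ afterwards.

We ask for the smallest error that any method can achieve, and whether an efficient method achieves it. Our contributions are as follows.

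*The optimal error exponent (Section 4).* A refined spectral algorithm has expected error at most $e^{-(1-\varepsilon)D}+N^{-10}$ once $D$ exceeds a constant (Theorem 1). It uses the same inputs $p,q,\eta$ as the estimator analyzed in [1]. The bound is uniform over community sizes and over $p/q$, and it includes $\eta=0$. We prove a matching lower bound and locate the exact recovery threshold at $D=\log N$.

*The exact minimax error at bounded signal (Section 5).* Our main result, Theorem 2, gives the limit of the minimax error when $D=O(1)$, together with a linear-time algorithm that approaches it. The proof uses no tree approximation, so one argument covers sparse and dense graphs.

*Uniqueness for directed belief propagation (Appendix D).* The bounds in Theorem 2 meet because a distributional recursion has only one fixed point. For equal communities we prove this at every degree and every $\eta<1/2$.

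**Related work.** Rigorous results for directed block models include polynomial error bounds [1, 2], partial recovery by adjacency eigenvectors [3], and sufficient conditions for exact recovery [4]. Belief propagation has been studied with the non-rigorous cavity method [5, 6]. We know of no earlier determination of the minimax error of the DSBM.

Optimal exponents and recovery thresholds are known for undirected and edge-labeled models [7–11], and for bipartite models with independent entries [12]. For undirected models with comparable edge probabilities and community sizes, Zhou [13] attains the oracle risk up to a constant factor. In the DSBM, the entries $A_{uv}$ and $A_{vu}$ are dependent, and the label of an edge changes sign when its endpoints are exchanged. Theorem 1 adapts the two-stage scheme of [8] to this setting, using sample splitting as in [19].

At bounded signal, the symmetric undirected model is settled by [14, 15] at bounded degree; see [16] for diverging degree. Mossel and Xu [17] treat undirected models with informative degrees, where the degree diverges and is $N^{o(1)}$. Their bounds match for equal sizes, and they leave unequal sizes open; see also the predictions in [18]. The case $\eta=1/2$ of Theorem 2 closes that gap when both communities have the same internal density.

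We borrow several tools: the pinning lemma [20, 21], the stringy tree inequality [22], the degradation index of Yu and Polyanskiy [15], and the Bhattacharyya contraction of [23]. The uniqueness theorem of [15] does not apply directly, because an edge of given orientation is an asymmetric channel. Inequality (14) supplies the missing comparison.

## 2 Preliminaries

Let $G(\mathcal V,\mathcal E)$ be a directed graph on $N$ vertices with adjacency matrix $A$ and no reciprocal edges. We call $X_{uv}=A_{uv}-A_{vu}\in\{1,0,-1\}$ a *dyad*. We write $J$ for the all-one matrix, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Appendix A collects the notation.

### 2.1 Directed stochastic block model

Let $\sigma_u=+1$ on the source community, of size $n_1$, and $\sigma_u=-1$ on the sink community, of size $n_2$. On the values $(1,0,-1)$ define
$$P=(p/2,\;1-p,\;p/2),\qquad Q=(q(1-\eta),\;1-q,\;q\eta),\qquad 0\le\eta\le1/2 .$$
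In the DSBM$(n_1,n_2,p,q,\eta)$, the dyads of distinct pairs are independent. The law of $X_{uv}$ is $P$ if $\sigma_u=\sigma_v$, and $Q$ if $(\sigma_u,\sigma_v)=(1,-1)$.

Throughout, $0<p_{\max}=\max\{p,q\}\le1-c_0$ for a fixed $c_0>0$. (The proof in [1] takes $p_{\max}\le1/2$.) Constants $c,C$ may depend on $c_0$.

The loss $l(\sigma,\hat\sigma)$ is the Hamming distance from $\sigma$ to the nearer of $\pm\hat\sigma$. For fixed $\rho\in(0,1)$, put $\mu=2\rho-1$ and
$$\Sigma_\rho=\{\sigma:|n_1-\rho N|\le N^{2/3}\},\qquad R_N=\inf_{\hat\sigma}\sup_{\sigma\in\Sigma_\rho}\frac{\mathbb E\,l(\sigma,\hat\sigma)}N .$$
The infimum is over all randomized estimators, which may know $\rho,p,q,\eta$. The Chernoff information of one vertex is
$$D=\sup_{0<t<1}\{n_1\psi(t)+n_2\psi(1-t)\},\qquad \psi(t)=-\log\sum_xP(x)^{1-t}Q(x)^t .$$

## 3 Methodology: likelihood updates on DSBMs

### 3.1 The likelihood of one vertex

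Set
$$r=\frac{p+q}2,\quad \theta=\frac{p-q}{p+q},\quad \alpha=\frac{q(1-2\eta)}{p+q},\quad a=Nr\alpha^2,\quad b=\frac{Nr\theta^2}{1-r},\quad \kappa=a+b .$$
Let $M=(r/2,\,1-r,\,r/2)$, and let $g(\pm1)=\theta$ and $g(0)=-\theta r/(1-r)$. For $s,m\in[-1,1]$ define
$$\xi_{s,m}(x)=\alpha x(s-m)+g(x)sm,\qquad P_{s,m}(x)=M(x)\big(1+\xi_{s,m}(x)\big).$$
We write $\|\cdot\|_M$ for the norm of $L^2(M)$.

**Lemma 1.** *The dyad $X_{uv}$ has law $P_{\sigma_u,\sigma_v}$. Moreover $-1\le\xi_{s,m}\le3$, $\mathbb E_M\xi_{s,m}=0$, and*
$$N\,\mathbb E_M[\xi_{s,m}\xi_{s',m'}]=a(s-m)(s'-m')+b\,ss'mm'. \tag{1}$$
*Finally, $N\psi(1/2)\le D$, $\;0\le\psi\le2D/N$, and $c\kappa\le D\le C\kappa$.*

In particular, $D$ varies by a factor $1+o(1)$ over $\Sigma_\rho$.

Suppose we hold beliefs $m_v\in[-1,1]$ about the labels in a set $W$. For $u\notin W$, a prior mean $\mu$ and a damping factor $\lambda\in(0,1]$, define the *likelihood update*
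$$\mathrm{BP}_{\mu,\lambda}(u;m)=\frac{Z_+-Z_-}{Z_++Z_-},\qquad Z_s=\frac{1+s\mu}2\prod_{v\in W}\big(1+\lambda\xi_{s,m_v}(X_{uv})\big), \tag{2}$$
with $0/0=0$. For $\lambda=1$, this is the posterior mean of $\sigma_u$ when the other labels are independent with means $m_v$.

### 3.2 A flow interpretation of the update

To first order, the data enter (2) through
$$\alpha\sum_vX_{uv}+\sum_vg(X_{uv})m_v .$$
The first sum is the net flow out of $u$. The second is a centered total flow, weighted by the beliefs. Under $M$ the two terms are uncorrelated, with variances about $a$ and $b\sum_vm_v^2/N$. Thus $a$ measures the information in directions and $b$ the information in densities. The net flow needs no beliefs, so an iteration can start from the prior alone.

## 4 Refined spectral clustering: Algorithm and error analysis

### 4.1 Spectral seeds and clustering algorithm

For a sign vector $\tau$ let
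$$H(\tau)=r\big[\theta\,\tau\tau^T+i\alpha(\tau\mathbf 1^T-\mathbf 1\tau^T)\big].$$
This Hermitian matrix has rank at most two. Off the diagonal, $H(\sigma)$ is the mean of $A+A^T+i(A-A^T)-rJ$. A *seed* on $W\subset\mathcal V$ is computed from the subgraph on $W$ in two steps.

**Spectral step.** In each of the two triangular parts of the adjacency matrix, set to zero the rows and columns with more than $C_1(2|W|p_{\max}+1)$ ones. Here $C_1$ is the absolute constant of Appendix C.3. Call the result $A'$. Let $\hat H$ be a best rank-two approximation of $H=A'+A'^T+i(A'-A'^T)-rJ$.

**Projection step.** Draw $\lceil20\log N\rceil$ vertices $v\in W$ independently and uniformly. For each of them and each $y=\pm1$, form the candidate
$$\tau_u=\arg\min_{s=\pm1}\big|\hat H_{uv}-r[\theta sy+i\alpha(s-y)]\big|,\qquad u\in W.$$
The seed is the candidate that minimizes $\|\hat H-H(\tau)\|_F$.

> **Algorithm 1.** *Input:* $G$, $p,q,\eta$, an integer $L\ge3$, and $\lambda<1$.
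> 1. Split $\mathcal V$ evenly into blocks $B_1,\dots,B_L$. Compute a seed $\tau^j$ on each $\mathcal V\setminus B_j$.
> 2. Replace $\tau^j$ by $-\tau^j$ if it disagrees with $\tau^1$ on most of their common vertices.
> 3. If each sign occupies at least a fraction $\kappa^{-1/2}$ of $\tau^1$, return $\hat\sigma_u=\operatorname{sign}\mathrm{BP}_{0,\lambda}(u;\tau^j)$ for $u\in B_j$.
> 4. Otherwise use constant beliefs on $\mathcal V\setminus\{u\}$. Return $\hat\sigma_u=1$ if $\mathrm{BP}_{0,\lambda}(u;\mathbf 1)>0>\mathrm{BP}_{0,\lambda}(u;-\mathbf 1)$, and $\hat\sigma_u=-1$ if not.

Step 4 handles a very small community without knowing whether it is the source or the sink.

### 4.2 Error analysis

The proof, given in Appendix C, has three parts.

- **Seed accuracy:** each seed makes $O(N/D)$ errors (Lemma 2).
- **Robust testing:** the damped update keeps the exponent $D$ despite these errors (Lemma 3).
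- **Lower bound:** knowing every other label does not improve the exponent (Lemma 4).

**Theorem 1 (Optimal exponent).** *For every $\varepsilon\in(0,1)$ there are $L,\lambda,D_0$, depending only on $\varepsilon$ and $c_0$, with the following property. For every DSBM$(n_1,n_2,p,q,\eta)$ with $D\ge D_0$, Algorithm 1 satisfies*
$$\frac{\mathbb E\,l(\sigma,\hat\sigma)}N\le e^{-(1-\varepsilon)D}+N^{-10}. \tag{3}$$
*Conversely, if $\rho$ is fixed and $D\to\infty$, then $R_N\ge e^{-(1+o(1))D}$.*

**Corollary 1 (Exact recovery).** *Fix $\varepsilon>0$. If $D\ge(1+\varepsilon)\log N$, then Algorithm 1 with suitable $L,\lambda$ has $\mathbb P(l=0)\to1$. If $D\to\infty$ and $D\le(1-\varepsilon)\log N$, then every estimator has $\inf_{\sigma\in\Sigma_\rho}\mathbb P(l=0)\to0$.*

The next statement compares (3) with the earlier bound.

**Proposition 1.** *The bound on $l/N$ in [1, Theorem 2] is always at least $42\log N/D$.*

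So whenever that bound is below one, Algorithm 1 recovers every label with probability $1-O(N^{-9})$.

In the homogeneous case $n_1=n_2$, $p=q$ of [1, Corollary 1], the exponent is
$$D=-N\log\Big(1-p+p\,\frac{\sqrt\eta+\sqrt{1-\eta}}{\sqrt2}\Big).$$
For $N=2000$ and $p=1\%$, one of the settings simulated in [1], this gives $D<6$, while $42\log N>300$. At such moderate signal an exponent is a coarse description, so we now compute the error itself.

## 5 Iterative algorithm and exact error

### 5.1 Algorithm: leave-blocks-out propagation

We iterate (2), setting aside one more block at each level of the recursion. A vertex then only meets beliefs computed without its own dyads. For $S\subset\{1,\dots,L\}$, the vector $m^t(S)$ below is indexed by the vertices outside the blocks in $S$.

> **Algorithm 2.** *Input:* $G$, $\rho,p,q,\eta$, and integers $L>T$.
> 1. Split $\mathcal V$ evenly and at random into $B_1,\dots,B_L$. Set $m^0(S)\equiv\mu$ for $|S|=T$.
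> 2. For $t=1,\dots,T$, each $S$ with $|S|=T-t$, each $j\notin S$ and each $u\in B_j$, set
> $$m^t_u(S)=\mathrm{BP}_{\mu,1}\big(u;\,m^{t-1}(S\cup\{j\})\big).$$
> 3. Draw $\zeta$ uniformly from $[-1/L,1/L]$ and return $\hat\sigma_u=\operatorname{sign}(m^T_u(\emptyset)-\zeta)$.

**Complexity analysis.** For each pair $(S,j)$, compute the products in (2) once as if every dyad were zero, and then correct them edge by edge. For fixed $L$ and $T$ this takes $O(N+|\mathcal E|)$ operations in total.

### 5.2 Density evolution

In the *bounded-signal regime*, $\rho$ is fixed, $Nr\to d\in(0,\infty]$, and $a,b,\alpha,\theta$ converge to finite limits. We denote the limits by the same letters.

Let $\mathcal P_\mu$ be the set of laws on $[-1,1]$ with mean $\mu$. Given $\pi\in\mathcal P_\mu$, draw a sign $s$ with mean $\mu$ and observe the following.

- If $d<\infty$: a Poisson process of points $(x,m)\in\{\pm1\}\times[-1,1]$ with intensity $\frac d2\,[1+\alpha x(s-m)+\theta sm]\,\pi(\mathrm dm)$.
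- If $d=\infty$: the variable $\sqrt\gamma\,s+Z$, where $Z\sim\mathcal N(0,1)$ and $\gamma=a+b\int m^2\,\mathrm d\pi$.

Let $\mathcal T\pi\in\mathcal P_\mu$ be the law of the posterior mean of $s$. Put $\mathrm{err}(\pi)=\frac12(1-\int|m|\,\mathrm d\pi)$.

### 5.3 Error analysis

The map $\mathcal T$ has a least and a most informative fixed point, $\pi^-$ and $\pi^+$. Appendix D establishes three facts about them.

- **Achievability:** Algorithm 2 approaches $\mathrm{err}(\pi^-)$ (Lemma 6).
- **Converse:** no estimator beats $\mathrm{err}(\pi^+)$ (Lemma 7).
- **Uniqueness:** $\pi^-=\pi^+$ under the hypotheses below (Lemma 8).

**Theorem 2 (Exact minimax error).** *For each $\rho\in(0,1)$ there is a finite $d_0(\rho)$, with $d_0(1/2)=0$, such that the following holds in the bounded-signal regime. If $a+b\mu^2>0$ and $d_0(\rho)<d\le\infty$, then $\mathcal T$ has exactly one fixed point $\pi^*$ in $\mathcal P_\mu$, and*
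$$\lim_{N\to\infty}R_N=\mathrm{err}(\pi^*).$$
*For every $\varepsilon>0$ there are $L$ and $T$ such that Algorithm 2 satisfies*
$$\limsup_{N\to\infty}\ \sup_{\sigma\in\Sigma_\rho}\frac{\mathbb E\,l(\sigma,\hat\sigma)}N\le\mathrm{err}(\pi^*)+\varepsilon .$$

The degree assumption of [1] implies $d=\infty$, where the answer is explicit. Let $\Phi$ be the standard normal distribution function and $h=\operatorname{artanh}\mu$.

**Corollary 2.** *If $d=\infty$ and $a+b\mu^2>0$, then*
$$R_N\to\rho\,\Phi\Big(-\frac{\gamma+h}{\sqrt\gamma}\Big)+(1-\rho)\,\Phi\Big(-\frac{\gamma-h}{\sqrt\gamma}\Big),$$
*where $\gamma$ is the unique positive solution of $\gamma=a+b\,\mathbb E\tanh^2(h+\gamma s+\sqrt\gamma Z)$. In particular, for $\rho=1/2$ and $p=q$,*
$$R_N=\Phi\big(-\tfrac12(1-2\eta)\sqrt{Np}\big)+o(1).$$

For equal communities with $a>0$ we have $\mathrm{err}(\pi^*)\le\mathrm{err}(\mathcal T\delta_0)<1/2$ at every degree. In this case the DSBM has no threshold for beating a random guess, and no gap between efficient and optimal estimation.

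## 6 Discussion

We have replaced the polynomial error bound for the DSBM by the optimal exponent at large signal and by the exact minimax error at bounded signal. Our upper bounds concern Algorithms 1 and 2. We do not claim that the unrefined relaxation of [1] attains them.

Both algorithms use $p,q,\eta$, as does the estimator in [1, Theorem 2], and Algorithm 2 also uses $\rho$. Theorem 2 leaves out two cases. One is $\rho=1/2$ with $a\to0$, where directions carry vanishing information; its undirected counterpart is treated in [14–16]. The other is $\rho\ne1/2$ with $d\le d_0(\rho)$. There Lemmas 6 and 7 still bound $R_N$ from both sides, but we have not shown that the bounds agree.

## A Summary of notation

| Notation | Meaning |
|---|---|
| $P,Q,M$ | Within-community, source-to-sink and reference dyad laws |
| $1+\xi_{s,m}$ | Density with respect to $M$ of a dyad whose endpoints have mean labels $s,m$ |
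| $a,b,\kappa$ | Direction signal, density signal and their sum |
| $D$ | Chernoff information of one vertex |
| $R_N$ | Minimax misclustering rate over $\Sigma_\rho$ |
| $\mathcal T,\pi^\pm$ | Density evolution map and its extreme fixed points |

## B Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The formula for the law follows by substitution. Since $M$ is the average of the four laws $P_{\pm1,\pm1}$ and $\xi_{s,m}$ is affine in each index, $0\le1+\xi_{s,m}\le4$. Under $M$, the functions $\alpha x$ and $g(x)$ are centered and orthogonal, with squared norms $a/N$ and $b/N$. This gives (1), and in particular $\|\xi_{s,m}\|_M^2\le4\kappa/N$.

The function $\psi$ is concave and nonnegative, so $\psi\le2\psi(1/2)$ and $N\psi(1/2)\le D\le2N\psi(1/2)$. Put
$$\mathrm{Hel}=1-e^{-\psi(1/2)}=\tfrac12\big\|\sqrt{1+\xi_{1,1}}-\sqrt{1+\xi_{1,-1}}\big\|_M^2 .$$
The term $x=0$ shows that $e^{-\psi}\ge c_0$, so $\mathrm{Hel}\le\psi(1/2)\le\mathrm{Hel}/c_0$. Finally,
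$$\frac\kappa{8N}=\frac{\|\xi_{1,1}-\xi_{1,-1}\|_M^2}{32}\le\mathrm{Hel}\le\|\xi_{1,1}\|_M^2+\|\xi_{1,-1}\|_M^2\le\frac{4\kappa}N.\qquad\square$$

*Proof of Proposition 1.* The bound in [1] is $64(2+\epsilon)C_\circ^2p_{\max}\log N/(d_\circ^2\Delta^2)$. Here $C_\circ^2\ge4(w_r^2+w_i^2)$, and $w_r,w_i,w_c$ are the real weights of their Hermitian matrix.

Up to a multiple of the identity, their population matrix has entries $y=w_rp+w_c$ on the diagonal blocks. On the off-diagonal blocks it has $z=w_rq+w_c+iw_iq(1-2\eta)$ and $\bar z$. The number $2\Delta$ is the difference of its two eigenvalues on block-constant vectors, so the leading one, $\ell$, has $|\ell|\ge\Delta$. The corresponding unit eigenvector takes values $v_1,v_2$, and $d_\circ=|v_1-v_2|$.

Subtracting the two eigenvalue equations gives $\ell(v_1-v_2)=n_1(y-\bar z)v_1+n_2(z-y)v_2$. By Cauchy–Schwarz,
$$d_\circ^2\Delta^2\le N|y-z|^2\le\tfrac14NC_\circ^2\big[(p-q)^2+q^2(1-2\eta)^2\big].$$
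The bracket equals $2\sum_{x=\pm1}(P(x)-Q(x))^2$. Since $(\sqrt{P(x)}+\sqrt{Q(x)})^2\le3p_{\max}$ for $x=\pm1$, it is at most $12p_{\max}\mathrm{Hel}\le12p_{\max}D/N$. The bound is therefore at least $128\log N/(3D)$. $\square$

## C Proofs for the error exponent

### C.1 Proof overview

We state three lemmas, deduce Theorem 1, and then prove the lemmas.

**Lemma 2.** *Let $|W|\ge N/2$ and let $\kappa$ exceed a large constant. With probability at least $1-N^{-11}$, the seed $\tau$ on $W$ differs from $z\sigma$ in at most $CN/\kappa$ places, for some $z\in\{\pm1\}$. On the same event, if $z=-1$ and each sign occupies at least a fraction $\kappa^{-1/2}$ of $\tau$, then $a\le C\sqrt\kappa$.*

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $\lambda<1$ and $\delta>0$, depending only on $\varepsilon$ and $c_0$, with the following property. Let $u\notin W$, $s\in\{\pm1\}$ and $\tau\in\{\pm1\}^W$ be deterministic. Suppose that $\tau$ agrees with one of $\pm\sigma$ on at least $(1-\delta)N$ vertices, and that*
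$$\sum_{v\in W}\|\xi_{\sigma_u,\sigma_v}-\xi_{s,\tau_v}\|_M^2\le\delta\kappa . \tag{4}$$
*Then $\mathbb P\big(s\,\mathrm{BP}_{0,\lambda}(u;\tau)\le0\big)\le e^{-(1-\varepsilon)D}$.*

**Lemma 4.** *Let $\mathbb P_\pm$ be the laws, when $\sigma_u=\pm1$, of the dyads between $u$ and a fixed set of $N-o(N)$ other vertices with known labels. If $D\to\infty$, then $\sum\min(\mathbb P_+,\mathbb P_-)\ge e^{-(1+o(1))D}$.*

### C.2 Proof of Theorem 1

**Upper bound.** Take $\lambda,\delta$ from Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$. Then take $L$ large, and finally $D_0$ large. By Lemma 1, $\kappa$ and $N$ are then large. Let $\mathcal G_j$ be the event of Lemma 2 for the $j$th seed, and let $\mathcal G=\bigcap_j\mathcal G_j$. Then $\mathbb P(\mathcal G^c)\le N^{-10}$.

*Step 3 of the algorithm.* Call $z=1$ admissible, and call $z=-1$ admissible if $a\le C\sqrt\kappa$. On $\mathcal G_j$, let $\tau^{j,z}$ be whichever of $\pm\tau^j$ is close to $z\sigma$. Both $\mathcal G_j$ and $\tau^{j,z}$ are independent of the dyads touching $B_j$. If $\mathcal G$ holds and step 3 is used, Lemma 2 shows that the aligned seeds are $(\tau^{j,z})_j$ for a single admissible $z$.

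Fix an admissible $z$ and $u\in B_j$. Apply Lemma 3, conditionally on the seed, with $\tau=\tau^{j,z}$ and $s=z\sigma_u$. Each of the $O(N/\kappa)$ seed errors contributes at most $16\kappa/N$ to (4). Each other vertex contributes $0$ if $z=1$, and at most $16a/N$ if $z=-1$. The total is $O(\sqrt\kappa)\le\delta\kappa$, so the lemma applies. Summing over $u$ and $z$, step 3 contributes at most $2e^{-(1-\varepsilon/2)D}$ to $\mathbb E[l\,\mathbb 1_{\mathcal G}]/N$.

*Step 4 of the algorithm.* If this step can occur on $\mathcal G$, then one true community has at most $(1/L+O(\kappa^{-1/2}))N\le\delta N/16$ vertices. Let $z$ be the label of the other community. With $\tau\equiv z$, Lemma 3 applies to every $u$ with $s=\sigma_u$. With $\tau\equiv-z$, it applies to every $u$ in the large community with $s=-z$, because $\xi_{1,1}=\xi_{-1,-1}$.

Hence a vertex receives $1$ if it is in the large community and $-1$ otherwise, except with probability $2e^{-(1-\varepsilon/2)D}$. Adding the contributions proves (3).

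**Lower bound.** Draw the labels independently with mean $\mu$, conditioned on $\sigma\in\Sigma_\rho$. Exactly $l(N-l)$ pairs have $\hat\sigma_u\hat\sigma_v\ne\sigma_u\sigma_v$. Therefore
$$N\,\mathbb E\,l\ge\sum_{u<v}\mathbb P(\hat\sigma_u\hat\sigma_v\sigma_v\ne\sigma_u).$$
Each summand is the error of a test for $\sigma_u$ based on the graph and the other labels. With probability $1-o(1)$, the other labels allow both values of $\sigma_u$, which then has conditional law $(\rho,1-\rho)$. By Lemma 4, each summand is at least $\min\{\rho,1-\rho\}e^{-(1+o(1))D}$. $\square$

### C.3 Seed accuracy: proof of Lemma 2

We use the following concentration bound, which originates in [24] and appears in this form in [8]. *There are absolute constants $C_1,C_2$ such that the following holds. Let $Y$ be the adjacency matrix of an undirected graph on $n$ vertices with independent edges, each of probability at most $\bar p$. Obtain $Y'$ by setting to zero the rows and columns of vertices with degree above $C_1(n\bar p+1)$. Then $\|Y'-\mathbb EY\|\le C_2\sqrt{n\bar p+1}$ with probability at least $1-n^{-12}$.*

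Each triangular part of $A$ has independent entries. Restricted to $W$, it is the biadjacency matrix of such a graph on $2|W|$ vertices. Since $Nr\ge c\kappa$, we get $\|H-H(\sigma)\|\le C\sqrt{Nr}$ with probability at least $1-2N^{-12}$. The matrix $\hat H-H(\sigma)$ has rank at most four and norm at most $2\|H-H(\sigma)\|$. Thus
$$\|\hat H-H(\sigma)\|_F^2\le CNr. \tag{5}$$

At least half the columns of $\hat H-H(\sigma)$ have squared norm at most $Cr$. One of them, $v$, is sampled with probability at least $1-N^{-12}$. For $y=\sigma_v$, the two values compared in the projection step are $2r\sqrt{\theta^2+\alpha^2}$ apart. So this candidate has at most $C/(r(\theta^2+\alpha^2))$ errors.

Each error affects $O(N)$ entries of $H(\tau)$, by $O(r\sqrt{\theta^2+\alpha^2})$ each. This candidate therefore satisfies
$$\|H(\tau)-H(\sigma)\|_F^2\le CNr. \tag{6}$$
By (5) and the triangle inequality, so does the selected seed, with a larger $C$.

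Suppose the seed differs from $\sigma$ in $k$ places. A pair with exactly one wrong endpoint contributes $4r^2(\theta^2+\alpha^2)$ to (6). Hence $k(|W|-k)\le CN^2/\kappa$, which is the first claim.

Under the hypotheses of the second claim, at least $cN^2\kappa^{-1/2}$ pairs have both endpoints wrong and $\tau_u\ne\tau_v$. Each contributes $16r^2\alpha^2$ to (6). This gives $a\le C\sqrt\kappa$. $\square$

### C.4 Robust testing: proof of Lemma 3

Let $t\in[\varepsilon/4,1-\varepsilon/4]$. For $y,y'\in[-1,3]$ put
$$\Gamma_\lambda(y,y')=(1+y)\Big(\frac{1+\lambda y'}{1+\lambda y}\Big)^t-1-y-t\lambda(y'-y),$$
where for $\lambda=1$ the first term means $(1+y)^{1-t}(1+y')^t$. We claim that, uniformly in $t$,
$$|\Gamma_\lambda-\Gamma_1|\le\omega(\lambda)(y^2+y'^2),\qquad\text{with }\omega(\lambda)\to0\text{ as }\lambda\to1. \tag{7}$$

On $[-\frac12,\frac12]^2$, the function $\Gamma_\lambda$ is jointly smooth in all variables. For each $\lambda$ it vanishes with its gradient at the origin. Taylor's theorem applied to $\partial_\lambda\Gamma_\lambda$ gives (7) there.

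Outside this square $y^2+y'^2\ge1/4$, so uniform convergence of $\Gamma_\lambda$ to $\Gamma_1$ suffices. It is clear away from $y=-1$. Near $y=-1$ it holds because the first term is at most $4(1+y)^{\varepsilon/4}$ for every $\lambda$. This proves (7).

For $v\in W$ write $\xi=\xi_{s,\tau_v}$, $\xi'=\xi_{-s,\tau_v}$ and $f_v=(1+\lambda\xi')/(1+\lambda\xi)$. By Markov's inequality, the probability in the lemma is at most $\prod_v\mathbb Ef_v^t$. We have
$$\mathbb Ef_v^t=1+\mathbb E_M\Gamma_\lambda(\xi,\xi')+\mathbb E_M\big[(\xi_{\sigma_u,\sigma_v}-\xi)(f_v^t-1)\big].$$
The quantity $1+\mathbb E_M\Gamma_1(\xi,\xi')$ equals $e^{-\psi(t)}$ if $\tau_v=s$, and $e^{-\psi(1-t)}$ otherwise. In both cases it is at least $c_0$.

Also $|f_v^t-1|\le|\xi-\xi'|/(1-\lambda)$. By Cauchy–Schwarz and (4), the absolute values of the last terms sum to at most $C\sqrt\delta\,\kappa/(1-\lambda)$. Let $k_1$ and $k_2$ count the vertices with $\tau_v=s$ and $\tau_v=-s$. Using (7),
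$$\prod_v\mathbb Ef_v^t\le\exp\Big\{-k_1\psi(t)-k_2\psi(1-t)+C\kappa\Big(\omega(\lambda)+\frac{\sqrt\delta}{1-\lambda}\Big)\Big\}.$$

Since $0\le\psi\le2D/N$ and $D$ is symmetric in $n_1,n_2$, the supremum of $k_1\psi(t)+k_2\psi(1-t)$ over $(0,1)$ is at least $(1-2\delta)D$. This function is concave and nonnegative, so restricting $t$ to our interval loses at most a factor $1-\varepsilon/4$. As $\kappa\le CD$, it remains to choose $\lambda$ near $1$ and then $\delta$ small. $\square$

### C.5 Proof of Lemma 4

Let $f(t)=-\log\sum\mathbb P_+^{1-t}\mathbb P_-^t$. It is concave and nonnegative, and $\sup f=(1+o(1))D$ by Lemma 1. Fix $\varepsilon<1/2$ and let $t$ maximize $f$ on $[\varepsilon,1-\varepsilon]$.

Under the tilted law $\mathbb P_t=e^{f(t)}\mathbb P_+^{1-t}\mathbb P_-^t$, the variable $\Lambda=\log(\mathbb P_+/\mathbb P_-)$ has mean $f'(t)$ and is a sum of independent terms. We have $y^t\log^2y\le C_\varepsilon(\sqrt y-1)^2$ for $y>0$, and each one-dyad normalizer is at least $c_0$. Hence $\operatorname{Var}_t\Lambda\le C_\varepsilon N\,\mathrm{Hel}\le C_\varepsilon D$. Jensen's inequality gives
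$$\sum\min(\mathbb P_+,\mathbb P_-)=e^{-f(t)}\,\mathbb E_te^{\min\{t\Lambda,(t-1)\Lambda\}}\ge\exp\big\{-f(t)+\min\{tf'(t),(t-1)f'(t)\}-C_\varepsilon\sqrt D\big\}.$$

If $t$ is interior, the last minimum is zero. At an endpoint it equals $-\varepsilon|f'(t)|$, and concavity and nonnegativity give $|f'(t)|\le f(t)/(1-\varepsilon)$. Let $D\to\infty$ and then $\varepsilon\to0$. $\square$

### C.6 Proof of Corollary 1

The first claim follows from (3) and $\mathbb P(l>0)\le\mathbb E\,l$.

For the second, use the prior of C.2. Given $\sigma$, let $U$ contain $\lfloor N/\log^2N\rfloor$ vertices of each community. Call $u\in U$ *ambiguous* if its dyads to $\mathcal V\setminus U$ are at least as likely under $-\sigma_u$ as under $\sigma_u$. These events are independent. By Lemma 4, their probabilities for a source vertex and a sink vertex sum to at least $N^{-1+\varepsilon-o(1)}$. So for any fixed $k$ there are $k$ ambiguous vertices with probability $1-o(1)$. Take the first $k$.

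The dyads inside $U$ are independent of this choice. Flipping one label changes their law by $O(|U|D/N)=o(1)$ in squared Hellinger distance, so their likelihood ratio tends to one in probability.

Thus, with probability $1-o(1)$, each of the $k$ single flips stays in $\Sigma_\rho$ and has at least $c_\rho$ times the posterior mass of $\sigma$. The posterior mass of $\sigma$ is then at most $1/(c_\rho k)$. Any estimator therefore has $\mathbb P(\hat\sigma=\pm\sigma)\le2/(c_\rho k)+o(1)$. Let $k\to\infty$. $\square$

## D Proofs for the exact error

### D.1 Proof overview

We work in the bounded-signal regime. Write $\pi\preceq\pi'$ for the convex order on $\mathcal P_\mu$. We use three standard facts.

- The order is equivalent to $\int|m-t|\,\mathrm d\pi\le\int|m-t|\,\mathrm d\pi'$ for all $t$.
- By Strassen's theorem, it is equivalent to a coupling with $\mathbb E[m'\mid m]=m$.
- Two ordered laws with the same integral of a strictly convex function are equal.

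For $c\in(0,1]$, let $\mathcal T_c$ be $\mathcal T$ with the Poisson intensity, or $\gamma$, multiplied by $c$. Call a pair $(y,m)\in[-1,1]^2$ *calibrated* if $\mathbb E[y\mid m]=m$.

**Lemma 5.** *The map $(c,\pi)\mapsto\mathcal T_c\pi$ is weakly continuous, and $\mathcal T$ preserves $\preceq$. Further, let $|W|/N\to c$. Suppose the empirical law of deterministic pairs $(y_v,m_v)_{v\in W}$ converges to that of a calibrated pair with $m\sim\pi\in\mathcal P_\mu$. If the $X_{uv}\sim P_{s,y_v}$ are independent, then $\mathrm{BP}_{\mu,1}(u;m)$ converges in law to the posterior mean in the experiment defining $\mathcal T_c\pi$, conditioned on the sign $s$.*

The least element of $\mathcal P_\mu$ is $\delta_\mu$, and the greatest is the law $\pi_{\max}$ supported on $\{\pm1\}$. By Lemma 5 and compactness, $\mathcal T^t\delta_\mu$ increases to a fixed point $\pi^-$, and $\mathcal T^t\pi_{\max}$ decreases to a fixed point $\pi^+$. Every fixed point lies between them.

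**Lemma 6.** *For every $\varepsilon>0$ there are $L,T$ such that the worst-case risk of Algorithm 2 over $\Sigma_\rho$ has limit superior at most $\mathrm{err}(\pi^-)+\varepsilon$.*

**Lemma 7.** *$\liminf R_N\ge\mathrm{err}(\pi^+)$.*

**Lemma 8.** *There is a finite $d_0(\rho)$, with $d_0(1/2)=0$, such that $\pi^-=\pi^+$ whenever $a+b\mu^2>0$ and $d>d_0(\rho)$.*

Theorem 2 is the conjunction of Lemmas 6–8. Corollary 2 follows because for $d=\infty$ the posterior mean is $\tanh(h+\gamma s+\sqrt\gamma Z)$.

### D.2 One update: proof of Lemma 5

*Case $d=\infty$.* Here $\alpha,\theta\to0$. So $e(x)=\alpha|x|+|g(x)|$ tends to zero uniformly, and $\mathbb E_Me^2=O(1/N)$. The update is $\tanh(h+\sum_v\ell_v)$, where, at $x=X_{uv}$,
$$\ell_v=\operatorname{artanh}\frac{\alpha x+g(x)m_v}{1-\alpha xm_v}=(\alpha x+g(x)m_v)(1+\alpha xm_v)+O(e(x)^3).$$
Uniformly in $v$,
$$N\,\mathbb E\ell_v=a(s-y_v+m_v)+bsy_vm_v+o(1),\qquad N\operatorname{Var}\ell_v=a+bm_v^2+o(1).$$
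Calibration gives $\mathbb Ey=\mathbb Em$ and $\mathbb E[ym]=\mathbb Em^2$. By Lindeberg's theorem, $\sum_v\ell_v$ converges to $\mathcal N(s\gamma,\gamma)$ with $\gamma=c(a+b\int m^2\mathrm d\pi)$, as required.

Continuity is clear. Monotonicity holds because $\gamma$ is monotone in $\pi$, and a smaller $\gamma$ is obtained by adding noise.

*Case $d<\infty$.* The points $(X_{uv},m_v)$ with $X_{uv}\ne0$ converge to a Poisson process. Since $P_{s,y}$ is affine in $y$, calibration shows that its intensity is the one defining $\mathcal T_c\pi$. The zero dyads contribute to $Z_{s'}$ a factor tending to $e^{-cd\theta s'\mu}$. So the products in (2) converge jointly in law to
$$\mathcal L_{s'}=e^{-cd\theta s'\mu}\prod_{\text{points}}\big(1+\xi_{s',m}(x)\big). \tag{8}$$
This is the density of the process with sign $s'$, relative to the *reference process* of intensity $\frac{cd}2\pi(\mathrm dm)$ for each $x$. Under the sign $s$ we have $\mathcal L_s>0$ almost surely. The continuous mapping theorem now gives the convergence, and in the same way the continuity in $(c,\pi)$.

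Finally let $\pi\preceq\pi'$ and take a martingale coupling. Replace each mark $m'$ by a draw of $m$ given $m'$. The intensity is affine in the mark, so this turns the $\pi'$ experiment into the $\pi$ experiment. Hence $\mathcal T\pi\preceq\mathcal T\pi'$. $\square$

### D.3 Achievability: proof of Lemma 6

Fix any sequence $\sigma\in\Sigma_\rho$. The proportion of sources in each block tends to $\rho$ in probability. Put $\pi_0=\delta_\mu$ and $\pi_t=\mathcal T_{c_t}\pi_{t-1}$, where $c_t=1-(T-t+1)/L$.

We claim that for $|S|=T-t$ and $j\notin S$, the empirical law of $(\sigma_u,m^t_u(S))_{u\in B_j}$ converges in probability to that of a calibrated pair with $m\sim\pi_t$. This is clear for $t=0$.

For the induction step, note that $m^{t-1}(S\cup\{j\})$ uses no dyad touching $B_j$. Given this vector and the blocks, the values $m_u^t(S)$ for $u\in B_j$ are independent, and their laws depend only on $\sigma_u$. Lemma 5 with $y_v=\sigma_v$ and the law of large numbers prove the claim.

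After averaging over $\zeta$, the error at $u$ is a continuous function of $(\sigma_u,m_u^T(\emptyset))$. The rule differs from $\operatorname{sign}m$ only when $|m|\le1/L$. So the limiting risk is at most $\mathrm{err}(\pi_T)+1/L$. As $L\to\infty$ this tends to $\mathrm{err}(\mathcal T^T\delta_\mu)$, which tends to $\mathrm{err}(\pi^-)$ as $T\to\infty$. $\square$

### D.4 Converse: proof of Lemma 7

**Revealing labels.** Draw the labels independently with mean $\mu$. Then $\sigma\in\Sigma_\rho$ with probability $1-o(1)$, so it suffices to bound the Bayes risk. Let $K$ be independent and uniform on $\{1,\dots,\lfloor\sqrt N\rfloor\}$.

Let $\mathcal F_j$ be generated by $K$, the labels $\sigma_1,\dots,\sigma_K$, and the subgraph $G_j$ on $\{1,\dots,N-j\}$. Let $\hat\Pi_j$ be the empirical law of $m_v^{(j)}=\mathbb E[\sigma_v\mid\mathcal F_j]$ over $v\le N-j$.

Permuting the vertices at random before applying an estimator preserves its Bayes risk. So we may assume that the pairs $(\sigma_v,\hat\sigma_v)$ are exchangeable. Flip $\hat\sigma$ if it disagrees with most of the revealed labels. The result has expected Hamming error at most $\mathbb E\,l+o(N)$. Therefore
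$$R_N\ge\mathbb E\,\mathrm{err}(\hat\Pi_0)-o(1). \tag{9}$$
Pass to a subsequence attaining $\liminf R_N$ along which each $\hat\Pi_j$ converges in law to a random measure $\Pi_j$. The mean of $\hat\Pi_j$ is a conditional expectation of the average label, so $\Pi_j\in\mathcal P_\mu$ almost surely.

**Pinning.** For distinct $v,w$ in $(\sqrt N+1,N-j]$, exchangeability and the chain rule for mutual information give
$$\sum_{k\le\sqrt N}I(\sigma_v;\sigma_w\mid G_j,\sigma_1,\dots,\sigma_k)=\sum_{k\le\sqrt N}I(\sigma_v;\sigma_{k+1}\mid G_j,\sigma_1,\dots,\sigma_k)\le\log2 .$$
By Pinsker's inequality, for each fixed $j$,
$$N^{-2}\sum_{v,w\le N-j}\mathbb E\,|\operatorname{Cov}(\sigma_v,\sigma_w\mid\mathcal F_j)|\to0. \tag{10}$$

**Adding $k$ vertices.** Fix $j$ and $k$. Let $W=\{1,\dots,N-j-k\}$, and let $U$ be the next $k$ vertices. Write $\mathcal F=\mathcal F_{j+k}$ and $m=m^{(j+k)}$. The labels $\sigma_U$ are independent of $(\mathcal F,\sigma_W)$, and we condition on them. For $\tau\in[-1,1]^W$ put
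$$\Lambda_\tau=\prod_{u\in U,\,v\in W}\big(1+\xi_{\sigma_u,\tau_v}(X_{uv})\big).$$
Given $\mathcal F$, the dyads between $U$ and $W$ have density $\bar\Lambda$ with respect to the product of copies of $M$. Here $\bar\Lambda$ is the average of $\Lambda_\tau$ over $\tau$ drawn from the posterior of $\sigma_W$. By (1), uniformly in $\tau$ and $\tau'$,
$$\mathbb E_M[\Lambda_\tau\Lambda_{\tau'}]=\exp\Big\{\frac1N\sum_{u\in U,\,v\in W}\big[a(\sigma_u-\tau_v)(\sigma_u-\tau'_v)+b\tau_v\tau'_v\big]\Big\}+o(1). \tag{11}$$

The exponential is a bounded Lipschitz function of the averages of $\tau_v$, $\tau'_v$ and $\tau_v\tau'_v$. Let each of $\tau,\tau'$ be either $m$ or an independent posterior sample. In all cases these three averages have the same conditional means. By (10), their conditional variances tend to zero in expectation.

Expanding the square and using (11) gives $\mathbb E\,\mathbb E_M(\bar\Lambda-\Lambda_m)^2\to0$. In addition, each dyad inside $U$ has a law within $O(N^{-1/2})$ of $M$ in total variation.

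So the joint law of $\mathcal F$, $\sigma_U$ and the new dyads is within $o(1)$ in total variation of an ideal law. Under that law the new dyads are conditionally independent, with $X_{uv}\sim P_{\sigma_u,m_v}$ for $v\in W$ and law $M$ inside $U$. The posterior means of the $\sigma_u$ are then $\mathrm{BP}_{\mu,1}(u;m)$, and they are i.i.d. given $\mathcal F$.

If two joint laws are $o(1)$ apart in total variation, their posterior means of a sign are $o(1)$ apart in $L^1$. Let $\varphi$ be continuous, and compute the limit of $\mathbb E\prod_{u\in U}\varphi(m_u^{(j)})$ in two ways. Exchangeability gives the left side below, and Lemma 5 with $y_v=m_v$ gives the right side:
$$\mathbb E\Big(\int\varphi\,\mathrm d\Pi_j\Big)^k=\mathbb E\Big(\int\varphi\,\mathrm d(\mathcal T\Pi_{j+k})\Big)^k . \tag{12}$$

**Iteration.** We show by induction on $t$ that $\Pi_j\preceq\mathcal T^t\pi_{\max}$ almost surely, for all $j$. This is trivial for $t=0$.

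Assume it for $t$, and take $\varphi(m)=|m-y|$. By monotonicity, the right side of (12) is at most $(\int\varphi\,\mathrm d\mathcal T^{t+1}\pi_{\max})^k$. Taking $k$th roots and letting $k\to\infty$ gives $\int\varphi\,\mathrm d\Pi_j\le\int\varphi\,\mathrm d\mathcal T^{t+1}\pi_{\max}$ almost surely. Rational $y$ suffice, so the induction is complete.

Hence $\Pi_0\preceq\pi^+$ almost surely, and (9) proves the lemma. $\square$

### D.5 Uniqueness: proof of Lemma 8

**Case 1: $d=\infty$.** Let $z=\tanh(h+\gamma s+\sqrt\gamma Z)$ and $F(\gamma)=\mathbb Ez^2$. A fixed point corresponds to a solution of $\gamma=a+bF(\gamma)$, and any solution has $\gamma\ge a+b\mu^2>0$.

The minimum mean square error for $s$ is $1-F$. The best linear estimator shows that $1-F\le1/(1+\gamma)$. In a Gaussian channel, the derivative of this error in $\gamma$ is minus the expected squared posterior variance [25]. Therefore
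$$\gamma F'(\gamma)=\gamma\,\mathbb E(1-z^2)^2<\gamma(1-F)\le F .$$
So $(a+bF(\gamma))/\gamma$ is strictly decreasing, and the solution is unique.

**Case 2: $d<\infty$ and $\mu=0$.** Here $\alpha>0$, and $\pi^\pm$ are symmetric. For a symmetric law $\pi$ put
$$\phi_\pi(t)=\int|m-t|\,\mathrm d\pi=\int\max\{|m|,t\}\,\mathrm d\pi,\qquad 0\le t\le1 .$$
For $\beta\in[0,1]$, let $\beta\cdot\pi$ be the law of $\beta m$. Identify $\pi$ with the experiment that observes $m\sim(1+sm)\pi(\mathrm dm)$ for a uniform sign $s$. Let $\pi*\pi'$ be the law of the posterior mean given two conditionally independent observations. This operation is linear under mixtures, and it preserves $\preceq$ in each argument by the coupling argument of Lemma 5.

Consider observing two signs $x_1,x_2$ with probability $\frac14[1+s(ux_1+vx_2)+wx_1x_2]$. Its function $\phi$ is $\frac12\sum_{e=\pm1}\max\{|u+ev|,\,t(1+ew)\}$, which equals
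$$f(u,v,w)=\max\{|u|,\,|v|,\,t,\,f_{+},\,f_{-}\},\qquad f_e=\tfrac12\big(|u+ev|+t(1-ew)\big).$$
Scaling the posterior mean by $\beta$ replaces $(u,v,w)$ by $(\beta u,\beta v,w)$. We use this formula twice.

*The stringy tree inequality [22].* We have
$$\beta\cdot(\pi*\pi')\preceq(\beta\cdot\pi)*(\beta\cdot\pi'). \tag{13}$$
Conditioning on $|m|=y$ and $|m'|=y'$ reduces this to $f(\beta y,\beta y',yy')\le f(\beta y,\beta y',\beta^2yy')$. Only the term $f_-$ on the left needs attention. If $\beta|y-y'|\le t(1-yy')$, it is at most $t$. Otherwise $\beta(y+y')\ge t(1+yy')$, because $(y+y')(1-yy')\ge|y-y'|(1+yy')$. The term is then at most $\beta\max\{y,y'\}$.

*The comparison for a directed edge.* Let $\mathcal D\pi$ be the law of the posterior mean given one point $(x,m)$ of the Poisson process. We claim that
$$\beta\cdot\mathcal D\pi\preceq\mathcal D(\beta\cdot\pi). \tag{14}$$
The magnitude $|m|=y$ is independent of $s$. Given $y$, the pair $(x,\operatorname{sign}m)$ is the two-sign experiment with parameters $(\alpha,\theta y,-\alpha y)$. (When $y=0$, take the sign uniformly at random.) So we need
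$$f(\beta\alpha,\beta\theta y,-\alpha y)\le f(\alpha,\beta\theta y,-\beta\alpha y).$$
The first three terms of the maximum compare directly. For the term $f_e$ on the left there are two cases.

- If $\alpha+e\theta y\ge0$, the term $f_e$ on the right exceeds it by at least $\frac12\alpha(1-\beta)(1-tey)\ge0$.
- If $\alpha+e\theta y<0$, the term $f_{-e}$ on the right exceeds it by at least $\frac12\alpha(1+\beta)(1-tey)\ge0$.

This proves (14).

*Conclusion.* Following [15], let $\beta$ be the largest number in $[0,1]$ with $\beta\cdot\pi^+\preceq\pi^-$. It exists because the condition is closed and holds at $0$. Suppose $\beta<1$.

The number of points is Poisson$(d)$ under both signs. So $\mathcal T\pi$ is the Poisson$(d)$ mixture of the laws $(\mathcal D\pi)^{*k}$. By (13) and (14), for every $k$,
$$\beta\cdot(\mathcal D\pi^+)^{*k}\preceq\big(\mathcal D(\beta\cdot\pi^+)\big)^{*k}.$$
For $t\le(1+\beta)/2$, the function $\phi$ of the left side is at most $(1+\beta)/2$. That of the right side tends to $1$ uniformly as $k\to\infty$, because the orientations are i.i.d. with mean $\alpha s\ne0$.

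Every $k$ has positive Poisson weight. Since $\mathcal T(\beta\cdot\pi^+)\preceq\mathcal T\pi^-=\pi^-$, there is $\delta>0$ with
$$\phi_{\pi^-}(t)\ge\phi_{\beta\cdot\pi^+}(t)+\delta\qquad\text{for }t\le(1+\beta)/2 .$$
Let $\beta'=\min\{\beta+\delta,(1+\beta)/2\}$. Then $\phi_{\beta'\cdot\pi^+}\le\phi_{\pi^-}$ on this interval. Beyond it, $\phi_{\beta'\cdot\pi^+}(t)=t\le\phi_{\pi^-}(t)$. This contradicts the maximality of $\beta$. Hence $\beta=1$ and $\pi^+=\pi^-$.

**Case 3: $d<\infty$ and $\mu\ne0$.** Now $a=d\alpha^2$ and $b=d\theta^2$. For $x=\pm1$ write $1+\xi_{s,m}(x)=y_0+sy_1$, where $y_0=1-\alpha xm$ and $y_1=\alpha x+\theta m$. With primes denoting derivatives in $m$,
$$y_1'y_0-y_1y_0'=\theta+\alpha^2. \tag{15}$$
Choose $\kappa_0=\kappa_0(\rho)$ so that $128\kappa e^{-\mu^2\kappa/4}<1$ for all $\kappa\ge\kappa_0$.

*Large signal, $\kappa\ge\kappa_0$.* Put $\mathcal B(\pi)=\int\sqrt{1-m^2}\,\mathrm d\pi$ and $\Psi(m)=\frac12\sum_{x=\pm1}\sqrt{y_0^2-y_1^2}$. Averaging $\sqrt{\mathcal L_+\mathcal L_-}$ from (8) over the reference process gives
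$$\mathcal B(\mathcal T\pi)=\sqrt{1-\mu^2}\,\exp\Big(-d\int(1-\Psi)\,\mathrm d\pi\Big). \tag{16}$$
Since $y_0\le2$, we have $y_0-\sqrt{y_0^2-y_1^2}\ge y_1^2/4$. Thus $1-\Psi(\mu)\ge(\alpha^2+\theta^2\mu^2)/4$, and $\mathcal B(\pi^-)\le\mathcal B(\mathcal T\delta_\mu)\le e^{-\mu^2\kappa/4}$.

Let $u=1+\theta$ and $w=\sqrt{(1-\theta)^2-4\alpha^2}$. Then $u+w\le2$ and $u^2-w^2=4(\theta+\alpha^2)$. If $u+w=0$, then $\Psi\equiv0$ and (16) gives $\pi^\pm=\pi_{\max}$. Otherwise use
$$y_0\pm y_1=\tfrac{1\pm m}2\,u+\tfrac{1\mp m}2\,(1-\theta\pm2\alpha x).$$
Cauchy–Schwarz gives $y_0^2-y_1^2\ge(1-m^2)(u+w)^2/4$. By (15),
$$-\Psi''=\frac12\sum_x\frac{(\theta+\alpha^2)^2}{(y_0^2-y_1^2)^{3/2}}\le\frac{k_0}{(1-m^2)^{3/2}},\qquad k_0=\frac{8(\theta+\alpha^2)^2}{(u+w)^3}=\frac{(u-w)^2}{2(u+w)} .$$
If $\theta\ge-1/2$, then $k_0\le64(\theta+\alpha^2)^2$. Otherwise $k_0\le1\le4\theta^2$. In both cases $dk_0\le128\kappa$.

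The function $k_0\sqrt{1-m^2}-\Psi(m)$ is concave. So (16) and $\pi^-\preceq\pi^+$ give
$$0\le\mathcal B(\pi^-)-\mathcal B(\pi^+)\le d\,\mathcal B(\pi^-)\int\Psi\,\mathrm d(\pi^--\pi^+)\le128\kappa e^{-\mu^2\kappa/4}\big(\mathcal B(\pi^-)-\mathcal B(\pi^+)\big).$$
Hence $\mathcal B(\pi^-)=\mathcal B(\pi^+)$, and $\pi^-=\pi^+$.

*Moderate signal, $\kappa<\kappa_0$.* Put $\epsilon=2\alpha+|\theta|\le3\sqrt{\kappa_0/d}$, so that $|\xi_{s,m}(\pm1)|\le\epsilon$. Take $d$ large enough that $\epsilon<1$. Let $F=\int m^2\mathrm d\pi^-\ge\mu^2$ and $\gamma=a+bF$.

In the experiment defining $\mathcal T\pi^-$, consider the sum of $y_1$ over all points. Given $s$, its mean is a constant plus $s\gamma$, and its variance is at most $(1+\epsilon)\gamma$. The posterior mean has mean square error $1-F$. Comparing it with the best affine estimator based on this sum gives
$$(1-F)\Big(\frac1{1-\mu^2}+\frac{bF}{1+\epsilon}\Big)\le1 .$$
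Since $1/(1-\mu^2)\ge1+\mu^2F$, this implies
$$(b+\mu^2)(1-F)\le1+\epsilon. \tag{17}$$

Now let $\pi_t=(1-t)\pi^-+t\pi^+$. By (8), the second moment of $\mathcal T\pi_t$ is the expectation, under the reference process, of
$$\frac{(\rho\mathcal L_+-(1-\rho)\mathcal L_-)^2}{\rho\mathcal L_++(1-\rho)\mathcal L_-}.$$
This function of the points does not depend on $t$, and it is $O(4^n)$ on configurations of $n$ points. The reference process has Poisson$(d)$ points with i.i.d. marks drawn from $\pi_t$. Differentiating the Poisson series term by term singles out one point:
$$\frac{\mathrm d}{\mathrm dt}\int z^2\,\mathrm d(\mathcal T\pi_t)=d\int\mathbb E_{z\sim\mathcal T\pi_t}\Big[\frac12\sum_x\frac{(zy_0+y_1)^2}{y_0+zy_1}\Big]\,(\pi^+-\pi^-)(\mathrm dm).$$

By (15), the second derivative in $m$ of the fraction is $2(\theta+\alpha^2)^2(1-z^2)^2/(y_0+zy_1)^3$. Here $y_0+zy_1\ge1-\epsilon$. Also $\mathbb E(1-z^2)^2\le1-F$, because $\mathcal T\pi_t\succeq\pi^-$. Using the convex order and integrating over $t$,
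$$\int m^2\,\mathrm d(\pi^+-\pi^-)\le\frac{d(\theta+\alpha^2)^2(1-F)}{(1-\epsilon)^3}\int m^2\,\mathrm d(\pi^+-\pi^-).$$

Finally, $d(\theta+\alpha^2)^2=b+a(2\theta+\alpha^2)\le b+2\kappa_0\epsilon$. By (17), the factor on the right is at most
$$\frac{1+\epsilon}{(1-\epsilon)^3}\Big(\frac{\kappa_0}{\kappa_0+\mu^2}+\frac{2\kappa_0\epsilon}{\mu^2}\Big).$$
This is less than one once $d$ exceeds a constant $d_0(\rho)$. The two ordered laws then have equal second moments, so $\pi^-=\pi^+$. $\square$
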